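\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,cite}
\allowdisplaybreaks
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof.} }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}}

\begin{document}
\title{Sharp Last-Iterate Bounds for the Distributed Primal-dual $\e$-Subgradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: This paper concerns the primal-dual $\e$-subgradient method of Zhu and Tang for nonsmooth distributed optimization with heterogeneous set constraints. Their theorem gives no rate, and it yields convergence of the estimates only when the optimal solution is unique. We first bound the error of the last iterate in their setting of a scalar decision variable. On compact sets, step sizes $k^{-1/2}$ and accuracies $O(1/k)$ give the sharp rate $O(k^{-1/2})$, with no averaging and no logarithm. We then prove a dimension-free bound for vector variables. It equals the worst case up to a constant factor for every step size sequence and every nonincreasing accuracy sequence. In particular, a fixed accuracy $\e$ leaves a worst-case error of order $\sqrt{\e}$ for scalars and $\sqrt{\e\log(1/\e)}$ for vectors. Finally, under the original hypotheses, the whole primal-dual sequence converges to a saddle point without any uniqueness assumption. Explicit examples establish the sharpness claims.

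\section{Introduction}

Subgradient methods let a network of agents minimize a sum of private nonsmooth functions with very simple local updates. When a subgradient comes from an auxiliary problem that is solved approximately, only an $\e$-subgradient is available. Since each agent acts on its current estimate, one wants to know how the step sizes and the inexactness determine the error of the last iterate.

Zhu and Tang \cite{ZT} proposed a projected primal-dual method for this situation, extending the smooth design of \cite{Lei}. They assume a scalar variable, bounded $\e_k$-subgradients, and step sizes with $\sum\alpha_k=\infty$ and $\sum\alpha_k(\alpha_k+\e_k)<\infty$. Their main result \cite[Theorem 2]{ZT} gives asymptotic consensus, convergence of the objective value, and an optimal cluster point. The estimates are shown to converge if the optimal solution is unique. The later work \cite{ZZT} on a primal method has the same uniqueness requirement and leaves rates open.

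A related line of research studies last iterates when subgradients are exact or unbiased; see \cite{SZ,Harvey,ZG} for centralized methods and \cite{Beretta} for the role of the dimension. For the decentralized projected stochastic subgradient method with a common constraint set, Wu et al.\ \cite{Wu} obtain $O(k^{-1/2}\log k)$ with step sizes $k^{-1/2}$, and remove the logarithm with a schedule that depends on the horizon. Nonergodic rates are also known for a scheme with built-in averaging \cite{Liu} and for a multiplier method \cite{Qiu}. Different constraint sets are handled in \cite{Romao} by exchanging subgradients, at the rate $O(k^{-1/2}\log k)$. None of these results covers the iteration of \cite{ZT} or its inexact subgradients.

In this paper, we leave the algorithm of \cite{ZT} unchanged and determine its last-iterate error. Theorem \ref{thm:scalar} treats scalar variables, and is sharp for power-law parameters and for a fixed accuracy. Theorem \ref{thm:vector} treats every dimension, and Theorem \ref{thm:lower} matches it for all step sizes and all nonincreasing accuracies. The two laws are different, so the scalar setting is more than a notational convenience. Theorem \ref{thm:conv} then removes the uniqueness requirement from \cite[Theorem 2]{ZT}. For scalar problems on compact sets, it also removes square summability of the step sizes.

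Section \ref{sec:pre} collects the background and Section \ref{sec:form} states the problem. The upper bounds and the convergence theorem are in Section \ref{sec:main}, and the matching examples are in Section \ref{sec:ex}. Section \ref{sec:con} closes the paper.

\section{Preliminary}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

\subsection{Graph Theory}
Consider an undirected graph on $\N=\{1,\dots,N\}$, $N\ge2$, with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian acts on $x=(x_1,\dots,x_N)\in(\R^m)^N$ by $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$. It is symmetric and positive semidefinite. With $\lambda=\|L\|$, we have $|Lx|^2\le\lambda\ip{x}{Lx}$. If the graph is connected, $\ker L$ consists of the consensus vectors, and $|x_i-x_j|\le\sqrt2|Lx|/\lambda_2$, where $\lambda_2$ is the least positive eigenvalue.

\subsection{Convex analysis}
For a nonempty closed convex set $X$, the projection $P_X$ is nonexpansive and satisfies $\ip{y-P_X[y]}{u-P_X[y]}\le0$ for $u\in X$. The indicator function of $X$ is $\delta_X$. A finite convex function on $\R^m$ is Lipschitz on bounded sets.

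For a closed proper convex function $\varphi$ on $\R$ and $\rho>0$, the Yosida approximation of $\partial\varphi$ is the function $\psi\colon\R\to\R$ determined by
\begin{equation}\label{eq:yosida}
\psi(u)=\xi\iff\xi\in\partial\varphi(u-\rho\xi).
\end{equation}
It is nondecreasing and $1/\rho$-Lipschitz \cite[Chapter 23]{BC}. We also use \cite[Lemma 5.31]{BC}: if nonnegative sequences satisfy $a_{k+1}\le(1+b_k)a_k+c_k$ with $\sum(b_k+c_k)<\infty$, then $a_k$ converges.

\section{Problem Formulation}\label{sec:form}

Agent $i$ holds a function $f_i\colon\R^m\to\R$ and a set $X_i\subset\R^m$. The network seeks
\begin{equation}\label{eq:prob}
f^*=\min\Big\{\sum_{i=1}^Nf_i(u)\colon u\in\bigcap_{i=1}^NX_i\Big\}.
\end{equation}
The formulation in \cite{ZT} is the case $m=1$. We keep its standing assumptions.

\begin{ass}\label{ass:convex}
Each $f_i$ is convex, each $X_i$ is closed and convex, $\bigcap_i\mathrm{int}\,X_i\ne\emptyset$, and the minimum in \eqref{eq:prob} is attained.
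\end{ass}
\begin{ass}\label{ass:graph}
The communication graph is connected.
\end{ass}
\begin{defn}
For $\e\ge0$, we write $g\in\partial_\e f(x)$ if $f(u)\ge f(x)+\ip{g}{u-x}-\e$ for all $u\in\R^m$.
\end{defn}

Put $F(x)=\sum_if_i(x_i)$ and $\Omega=\prod_iX_i$. If $x_i^k$ is the estimate of agent $i$ at step $k$, the quantity to be bounded is
\[
\err_k=\max_{i,j}|x_i^k-x_j^k|+|F(x^k)-f^*|.
\]

\section{Main Result}\label{sec:main}

Assumptions \ref{ass:convex} and \ref{ass:graph} are in force throughout. The augmented Lagrangian is
\[
\Phi(x,v)=F(x)+\ip{v}{Lx}+\tfrac12\ip{x}{Lx},\qquad (x,v)\in\Omega\times\R^{Nm}.
\]
A pair $z^*=(x^*,v^*)$ is a saddle point exactly when $Lx^*=0$ and $-Lv^*\in\partial(F+\delta_\Omega)(x^*)$. Then $x^*$ consists of $N$ copies of an optimal solution. Saddle points exist by the subdifferential sum rule. The algorithm of \cite{ZT} is
\begin{equation}\label{eq:alg}
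x^{k+1}=P_\Omega[x^k-\alpha_k(g^k+Lx^k+Lv^k)],\qquad v^{k+1}=v^k+\alpha_kLx^k,
\end{equation}
where $\alpha_k>0$, $\e_k\ge0$ and $g_i^k\in\partial_{\e_k}f_i(x_i^k)$. Thus $g^k\in\partial_{N\e_k}F(x^k)$. We write $z^k=(x^k,v^k)$ and take $x^1\in\Omega$, as is the case after one step.

Let $t_k=\sum_{j<k}\alpha_j$. Our bounds are expressed through
\begin{align*}
A_k&=\min_{1\le r\le k}\Big\{\frac1{1+t_k-t_r}+\max_{r\le j<k}(\alpha_j+\sqrt{\e_j})\Big\},\\
B_k&=\min_{1\le r\le k}B(r,k),\qquad B(r,k)=\frac1{1+t_k-t_r}+\sum_{j=r}^{k-1}\frac{\alpha_j(\alpha_j+\e_j)}{1+t_k-t_{j+1}},
\end{align*}
where empty sums and maxima are zero. We first work with bounded runs. Boundedness is verified in Theorem \ref{thm:conv}.

\begin{defn}
Let $R\ge1$. A run is $(R,G)$-bounded up to step $k$ if $z^1,\dots,z^k$ and some saddle point have norm at most $R$, and $F$ is $G$-Lipschitz on $\{|x|\le3R\}$.
\end{defn}

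Until Theorem \ref{thm:conv}, the letters $C,C_0,C_1,\dots$ denote constants depending only on $R$, $G$ and the weighted graph. Testing the definition of $g^j$ at $x^j+g^j/|g^j|$ gives
\begin{equation}\label{eq:gbound}
|g^j|\le G+N\e_j .
\end{equation}
Set $\Omega_R=\{u\in\Omega\colon|u|\le R\}$ and define the residual
\[
\Res(z)=|Lx|+\max_{u\in\Omega_R}[\Phi(x,v)-\Phi(u,v)].
\]
For $x\in\Omega$ and $|z|\le R$, both terms are nonnegative, and $\Res$ is bounded by $C$ and $C$-Lipschitz. Taking $u=x^*$ gives $F(x)-f^*\le C\Res(z)$, while $\Phi(x,v^*)\ge f^*$ gives $F(x)-f^*\ge-C|Lx|$. Hence $\err_k\le C\Res(z^k)$.

Fix $r\le k$ and put $T=t_k-t_r$. Let $z(t)=(x(t),v(t))$ be the piecewise linear curve on $[0,T]$ with $z(t_j-t_r)=z^j$. Let $e(t)=\alpha_j+\e_j$ on the piece from $z^j$ to $z^{j+1}$. For $t<0$, set $z(t)=z^r$ and $e(t)=1$. Finally, put $\xi=-x'-Lx-Lv$.

\begin{lemma}\label{lem:interp}
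For an $(R,G)$-bounded run, almost every $t\le T$, and all $u\in\Omega_R$,
\begin{equation}\label{eq:interp}
F(u)\ge F(x(t))+\ip{\xi(t)}{u-x(t)}-Ce(t),\qquad|v'(t)-Lx(t)|\le Ce(t).
\end{equation}
\end{lemma}
\pb For $t<0$ all terms are bounded. On the $j$th piece, write $\Delta=x^{j+1}-x^j$ and $q^j=Lx^j+Lv^j$. Testing $g^j$ at $x^j-\Delta$ gives $-\ip{g^j}{\Delta}\le G|\Delta|+N\e_j$. The projection inequality therefore yields
\begin{equation}\label{eq:step}
\ip{-\Delta/\alpha_j-q^j}{u-x^{j+1}}\le\ip{g^j}{u-x^{j+1}}\le F(u)-F(x^j)+G|\Delta|+2N\e_j .
\end{equation}
With $u=x^j$ we get $|\Delta|^2/\alpha_j\le C|\Delta|+2N\e_j$. By Young's inequality, $|\Delta|^2/\alpha_j\le Ce(t)$ and then $|\Delta|\le Ce(t)$. Also $|v^{j+1}-v^j|\le Ce(t)$. Thus replacing $x^j$, $x^{j+1}$, $v^j$ by $x(t)$, $x(t)$, $v(t)$ in the outer members of \eqref{eq:step}, with $\Delta/\alpha_j=x'(t)$ kept fixed, costs at most $Ce(t)$. The second claim follows from $v'(t)=Lx^j$.
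\pe

\subsection{Scalar variables}

When $m=1$, the difference of two trajectories of the underlying flow solves a linear system with an unknown diagonal damping. The key lemma bounds the variation of its solutions uniformly in that damping. Analogous finite-variation properties are known for finite families of paracontracting matrices \cite{VEB} and for relaxed projections \cite{GT}. Our system is in neither class, so we give a direct proof.

\begin{lemma}\label{lem:bv}
Let $m=1$, and let $H(t)$ be a bounded measurable diagonal matrix with nonnegative entries. Every solution of
\begin{equation}\label{eq:lin}
z'=-M(H(t))z,\qquad M(H)=\begin{bmatrix}H+L&L\\-L&0\end{bmatrix},
\end{equation}
satisfies $\int_0^\infty|z(t+\ell)-z(t)|\,dt\le C|z(0)|$ for all $\ell\in(0,1]$. Here $C$ depends only on $L$.
\end{lemma}
\pb The mean of $v$ is constant and does not affect the dynamics, so assume it is zero. For $U\subset\N$, let $L_U$ and $Q_U$ be the principal submatrices of $L$ and $L^2$ indexed by $U$. Consider the system
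\begin{equation}\label{eq:U}
x'=-(H+L_U)x-y,\qquad y'=Q_Ux,\qquad x\in\R^U,\ y\in\mathrm{range}\,Q_U .
\end{equation}
For $U=\N$ this is \eqref{eq:lin} with $y=Lv$. For $U\neq\N$ both matrices are positive definite. By induction on $|U|$, starting from the empty set, we prove
\begin{equation}\label{eq:L1}
\int_0^\infty|x|\,dt\le C(|x(0)|+|y(0)|)\qquad(U\ne\N),
\end{equation}
uniformly in $H$. The last step, $U=\N$, will give the lemma.

The energy $E=|x|^2+\ip{y}{Q_U^\dagger y}$ satisfies $E'=-2\ip{x}{(H+L_U)x}$. For a small $\delta>0$ chosen below, cut $[0,\infty)$ into stages on which $E$ falls by the factor $1-\delta$; a last stage may be infinite. By homogeneity and summation of a geometric series, it suffices to bound the relevant integral by $C$ on an interval $[0,\tau]$ with $E(0)=1$ and $E\ge1-\delta$. We may assume $\tau\ge1$.

On this interval, $\int\ip{x}{Hx}\le\delta$ and $\int|L_Ux|^2\le C\delta$. Since $|Q_Ux|\le C|L_Ux|$, the vector $y$ varies by at most $C\sqrt\delta$ on each unit subinterval. So does $|x|^2=E-\ip{y}{Q_U^\dagger y}$. We shall also use
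\begin{equation}\label{eq:abs}
\tfrac12(x_i|x_i|)'=-y_i|x_i|-H_{ii}x_i|x_i|-(L_Ux)_i|x_i| .
\end{equation}

If $U\ne\N$, then $\int|x|^2\le C\delta$, and so $|x|\le C\delta^{1/4}$ on $[0,\tau]$. Suppose $U=\N$. Then $\big||x_i|-|x|/\sqrt N\big|\le C|Lx|$. In a unit subinterval containing $t$, pick $s_1$ in the first third and $s_2$ in the last third at which $|Lx|\le C\sqrt\delta$. Integrate \eqref{eq:abs} over $[s_1,s_2]$ for two indices and subtract. This gives
\[
|y_i(t)-y_j(t)|\int_{s_1}^{s_2}|x|\,ds\le C\sqrt\delta .
\]
As $y$ has mean zero and $|x(s)|\ge|x(t)|-C\delta^{1/4}$, we obtain $|x(t)||y(t)|\le C\delta^{1/4}$. Since $E\ge1-\delta$, continuity leaves two cases for small $\delta$. The second occurs only for $U=\N$.

\emph{Case 1: $|x|\le C\delta^{1/4}$ on $[0,\tau]$.} Then $\max_i|y_i(0)|\ge c_1$ for a constant $c_1\in(0,1]$. For nonempty $S\subset U$ and $W=U\setminus S$, the pair $(x_W,y_W)$ solves \eqref{eq:U} for $W$ with an input of size at most $C|x_S|$. The induction hypothesis and variation of constants give
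\begin{equation}\label{eq:ind}
\int_0^t|x|\le C_1\Big(|x_W(0)|+|y_W(0)|+\int_0^t|x_S|\Big).
\end{equation}
Let $K=\max\{1+\lambda^2,\,2C_1\sqrt N\}$. The $N+1$ intervals $(\theta/K,K\theta)$ with $\theta=c_1K^{-1},c_1K^{-3},\dots,c_1K^{-2N-1}$ are disjoint. One of them contains no $|y_i(0)|$. For this $\theta$, let $S=\{i\colon|y_i(0)|\ge K\theta\}$, which is nonempty.

Suppose $\int_0^t|x|=\theta$ for some $t\le\tau$. On $[0,t]$ the vector $y$ moves by at most $\lambda^2\theta$. So for $i\in S$ the entry $y_i$ keeps its sign and $|y_i|\ge\theta$. Integrating \eqref{eq:abs} gives $\theta\int_0^t|x_i|\le C\delta^{1/4}$. Now \eqref{eq:ind} reads $\theta\le\theta/2+C\delta^{1/4}/\theta$. This is false for $\delta$ small in terms of $L$, because $\theta\ge c_1K^{-2N-1}$. Hence $\int_0^\tau|x|\le1$, which proves \eqref{eq:L1} if $U\ne\N$. If $U=\N$, we also get $\int_0^\tau|v'|\le\lambda$.

\emph{Case 2: $U=\N$ and $|y|\le C\delta^{1/4}$ on $[0,\tau]$.} Each unit subinterval contains a time at which $|Lx|\le C\sqrt\delta$, and hence $x_i^2\ge1/N-C\sqrt\delta$ for all $i$. By \eqref{eq:abs}, $x_i|x_i|$ varies by at most $C\delta^{1/4}$ on that subinterval. So $x_i^2\ge1/(2N)$ throughout, and $\int_0^\tau|Hx|\le\sqrt{2N}\delta$. For $H=0$, system \eqref{eq:lin} is exponentially stable on pairs of mean-zero vectors: each positive eigenvalue of $L$ gives a $2\times2$ block with negative trace and positive determinant. Treating $Hx$ as an input, we get $\int_0^\tau(|Lx|+|Lv|)\le C$, and so $\int_0^\tau|z'|\le C$.

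For $U=\N$, both cases give $\int_0^{\tau-1}|z(t+\ell)-z(t)|\,dt\le C$. The remaining unit interval contributes at most $2$.
\pe

\begin{theorem}\label{thm:scalar}
Let $m=1$. For arbitrary step sizes and accuracies, every run of \eqref{eq:alg} that is $(R,G)$-bounded up to step $k$ satisfies $\err_k+\Res(z^k)\le CA_k$.
\end{theorem}
\pb Fix $r$ and put $\rho=\max_{r\le j<k}(\alpha_j+\sqrt{\e_j})$. Since $\Res\le C$, we may assume $\rho\le1$ and $T\ge2$. By \eqref{eq:gbound}, $|z^{j+1}-z^j|\le C\alpha_j$.

We first shadow the run by a flow with a small additive error. Let $\psi_i$ be the Yosida approximation of $\partial(f_i+\delta_{X_i})$ with parameter $\rho$. Put $\xi^j=-(x^{j+1}-x^j)/\alpha_j-q^j$, with $q^j=Lx^j+Lv^j$. Then $|\xi^j|\le C$, and $\xi_i^j-g_i^j$ is normal to $X_i$ at $x_i^{j+1}$. We claim that, for $C_2$ large,
\begin{equation}\label{eq:order}
u\ge x_i^j+C_2\rho\ \Rightarrow\ \psi_i(u)\ge\xi_i^j-\rho,\qquad
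u\le x_i^j-C_2\rho\ \Rightarrow\ \psi_i(u)\le\xi_i^j+\rho .
\end{equation}
For the first implication, suppose $\psi_i(u)<\xi_i^j$. By \eqref{eq:yosida}, $\hat u=u-\rho\psi_i(u)$ lies in $X_i$, and $\hat u\ge\max\{x_i^j,x_i^{j+1}\}+\rho$. Normality then gives $\xi_i^j\le g_i^j$. Adding the subgradient inequalities at $\hat u$ and $x_i^j$ gives $(\psi_i(u)-g_i^j)(\hat u-x_i^j)\ge-\e_j\ge-\rho^2$. So $\psi_i(u)\ge\xi_i^j-\rho$. The second implication is symmetric.

Write $\psi(x)=(\psi_i(x_i))_i$. Define $\tilde x$ by $\tilde x(0)=x(0)$ and, on the $j$th piece,
\[
\tilde x'=-\psi(\tilde x)-q^j-(\tilde x-x).
\]
Then $(\tilde x_i-x_i)'=\xi_i^j-\psi_i(\tilde x_i)-(\tilde x_i-x_i)$. By \eqref{eq:order}, $|\tilde x_i-x_i|$ cannot increase while it exceeds a suitable $C_3\rho$. Hence $|\tilde x-x|\le C\rho$ on $[0,T]$, and $\tilde z=(\tilde x,v)$ satisfies
\[
\tilde z'=-\mathcal T(\tilde z)+d,\qquad|d|\le C\rho,\qquad\mathcal T(x,v)=(\psi(x)+Lx+Lv,\,-Lx).
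\]
By \eqref{eq:yosida}, the point $\tilde z^*=(x^*-\rho Lv^*,v^*)$ has $|\mathcal T(\tilde z^*)|\le C\rho$. Moreover, $\mathcal T(z)-\mathcal T(\hat z)=M(H)(z-\hat z)$, where $H$ is the diagonal matrix of difference quotients of the $\psi_i$. Its entries lie in $[0,1/\rho]$.

Next let $\Gamma(t,s)$ be the transition matrix of any system \eqref{eq:lin}. We have $\|\Gamma(t,s)\|\le1$ for $t\ge s$, and for $\ell\in(0,1]$,
\begin{equation}\label{eq:two}
\int_s^\infty\|\Gamma(t+\ell,s)-\Gamma(t,s)\|\,dt\le C,\qquad
\int_\ell^t\|\Gamma(t,s-\ell)-\Gamma(t,s)\|\,ds\le C .
\end{equation}
The first bound is Lemma \ref{lem:bv}. For the second, let $J=\mathrm{diag}(I,-I)$, so that $M(H)^{\mathsf T}=JM(H)J$. Then $\sigma\mapsto J\Gamma(t,t-\sigma)^{\mathsf T}J$ solves \eqref{eq:lin} with damping $H(t-\sigma)$, and Lemma \ref{lem:bv} applies again.

Fix $\ell\in(0,1]$ and put $w(t)=\tilde z(t+\ell)-\tilde z(t)$ and $T'=T-\ell$. The curve $\tilde z-\tilde z^*$ solves a system \eqref{eq:lin} with an input bounded by $C\rho$. Variation of constants and the first bound in \eqref{eq:two} give $\int_0^{T'}|w|\le C(1+\rho T)$. So $|w(s_0)|\le C(1/T+\rho)$ for some $s_0\in[0,T']$. The curve $w$ solves another system \eqref{eq:lin}, with input $d(t+\ell)-d(t)$. With the transition matrix of that system,
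\[
w(T')=\Gamma(T',s_0)w(s_0)+\int_{s_0}^{T'}\Gamma(T',s)[d(s+\ell)-d(s)]\,ds .
\]
The integral has norm at most $C\rho$. This is clear if $T'-s_0\le\ell$. Otherwise, up to two integrals over intervals of length $\ell$, it equals $\int_{s_0+\ell}^{T'}[\Gamma(T',s-\ell)-\Gamma(T',s)]d(s)\,ds$, and the second bound in \eqref{eq:two} applies. We conclude that
\begin{equation}\label{eq:osc}
|z(T)-z(T-\ell)|\le C(1/T+\rho)\qquad(0\le\ell\le1).
\end{equation}

Finally, \eqref{eq:interp} and $e\le\rho$ give, for $u\in\Omega_R$ and almost every $t\in[T-1,T]$,
\[
\Phi(x,v)-\Phi(u,v)\le-\tfrac12\tfrac{d}{dt}|x-u|^2+C\rho,\qquad|Lx-v'|\le C\rho .
\]
Integrating over $[T-1,T]$ and using \eqref{eq:osc} yields $\Res(z^k)\le C(1/T+\rho)$.
\pe

\begin{remark}
The second bound in \eqref{eq:two} keeps errors from accumulating, which is why no logarithm appears. It parallels the boundedness of successive projections onto finitely many affine subspaces \cite{Mesh}. The constant is not explicit, and this proof lets it grow very fast with $N$.
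\end{remark}

\subsection{Vector variables}

For $m\ge2$ the order argument \eqref{eq:order} is unavailable. We show instead that a filtered trajectory is approximately cocoercive, and apply the next lemma. Recursions for the distances between pairs of iterates are familiar from inexact Krasnosel'ski\u{\i}--Mann iterations \cite{BCP}; the recursion here doubles the time lag. For a function $y$ and two times $s,t$, write $\delta y=y(t)-y(s)$.

\begin{lemma}\label{lem:lag}
Let $y$ be a Lipschitz curve on $[0,T]$ in a Euclidean space, with range of diameter at most $D$. Let $\beta>0$ and let $\eta\ge0$ be integrable. Suppose that, for $s,t$ outside a null set,
\begin{equation}\label{eq:coco}
\ip{\delta y}{\delta y'}+\beta|\delta y'|^2\le\eta(s)+\eta(t).
\end{equation}
Then, for almost every $t\in[\beta/4,T]$, with $C_\beta$ depending only on $\beta$,
\[
|y'(t)|^2\le C_\beta\Big(\eta(t)+\frac{D^2}{1+t}+\int_0^t\frac{\eta(s)\,ds}{1+t-s}\Big).
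\]
\end{lemma}
\pb By rescaling time, assume $\beta=4$. For $t\ge\ell\ge1$, put $E_\ell(t)=|y(t)-y(t-\ell)|^2/\ell^2$. For $t\ge2\ell$, Jensen's inequality and the parallelogram law give
\[
\int_{t-\ell}^t|y'(s)-y'(s-\ell)|^2ds\ge\ell\,[2E_\ell(t)+2E_\ell(t-\ell)-4E_{2\ell}(t)].
\]
Lower the coefficient $\beta$ in \eqref{eq:coco} to $1/4$ and integrate over the same pairs. We obtain
\begin{equation}\label{eq:rec}
(\ell+1)E_\ell(t)\le(\ell-1)E_\ell(t-\ell)+2E_{2\ell}(t)+\frac2\ell\int_{t-2\ell}^t\eta .
\end{equation}
For $u\ge\ell$ and $a=u+\ell^2$,
\begin{equation}\label{eq:elem}
\frac{\ell-1}{a-\ell}+\frac2{a+3\ell^2}\le\frac{\ell+1}a,
\quad\text{because}\quad
\frac{(\ell-1)\ell}{a(a-\ell)}\le\frac{\ell^2}{a^2}\le\frac{6\ell^2}{a(a+3\ell^2)} .
\end{equation}
Let $\omega_\ell(u)$ equal $0$ for $u<0$, $6/(u+\ell^2)$ for $0\le u<\ell$, and $12/(u+\ell^2)$ for $u\ge\ell$. Then
\begin{equation}\label{eq:kernel}
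(\ell-1)\omega_\ell(u-\ell)+2\omega_{2\ell}(u)+\tfrac2\ell\mathbf 1_{[0,2\ell)}(u)\le(\ell+1)\omega_\ell(u).
\end{equation}
For $u\ge2\ell$ this is \eqref{eq:elem}. For $0\le u<2\ell$ we have $2/\ell\le6\ell/(u+\ell^2)$. Combine this with \eqref{eq:elem} if $u\ge\ell$, and with $2\omega_{2\ell}(u)\le\omega_\ell(u)$ if $u<\ell$. It follows that
\begin{equation}\label{eq:E}
E_\ell(t)\le\frac{3D^2}{t+\ell^2}+\int_0^t\omega_\ell(t-s)\eta(s)\,ds .
\end{equation}
Indeed, for $t<2\ell$ use $E_\ell\le D^2/\ell^2$. Otherwise use \eqref{eq:rec}--\eqref{eq:kernel} and induction on $\lfloor t/\ell\rfloor$, simultaneously for all $\ell\ge1$.

To pass to the derivative, put $Y=\int_{t-1}^t|y'(t)-y'(s)|^2ds$ and $\hat\eta=\eta(t)+\int_{t-1}^t\eta$. By \eqref{eq:coco} and Young's inequality, $|\delta y'|^2\le|\delta y|^2/16+(\eta(s)+\eta(t))/2$. For $s\in[t-1,t]$ we have $|\delta y|^2\le2|y'(t)|^2+2Y$. Integrating gives $7Y\le|y'(t)|^2+4\hat\eta$. Since $|y'(t)|^2\le2E_1(t)+2Y$, we get $|y'(t)|^2\le3E_1(t)+2\hat\eta$. Now apply \eqref{eq:E}.
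\pe

\begin{theorem}\label{thm:vector}
For arbitrary $m$, step sizes and accuracies, every run of \eqref{eq:alg} that is $(R,G)$-bounded up to step $k$ satisfies $\err_k+\Res(z^k)\le C\sqrt{B_k}$. The constant does not depend on $m$.
\end{theorem}
\pb Fix $r$. Let $h=1/(2\lambda)$ and $\kappa(s)=h^{-1}\exp(-s/h)$. For a bounded function $\phi$ on $(-\infty,T]$, write $\bar\phi(t)=\int_0^\infty\kappa(s)\phi(t-s)\,ds$. We shall use
\begin{equation}\label{eq:kappa}
\kappa(u)\le\frac C{1+u},\qquad\int_0^u\frac{\kappa(u-s)}{1+s}\,ds\le\frac C{1+u}.
\end{equation}
The filtered curve $y=\bar z=(p,q)$ satisfies
\begin{equation}\label{eq:filter}
z=y+hy',\qquad p'=-\bar\xi-Lp-Lq,\qquad|q'-Lp|\le C\bar e .
\end{equation}
In particular $|y|,|y'|\le C$. Define the Lipschitz function
\[
V(t)=\tfrac12\int_0^\infty\kappa(s)|z(t)-z(t-s)|^2ds .
\]
The variance $W=\overline{|z|^2}-|y|^2$ solves $hW'=|z-y|^2-W$ and vanishes for $t\le0$. Also $2V=|z-y|^2+W$. Hence
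\begin{equation}\label{eq:V}
2V=h^2\big(|y'|^2+\overline{|y'|^2}\big).
\end{equation}

\emph{Step 1: $\bar\xi(t)$ is an approximate subgradient at $x(t)$.} This adapts the transportation formula for $\e$-subgradients \cite{HL}. Put $D(t,s)=F(x(t))-F(x(s))-\ip{\xi(s)}{\delta x}$. By \eqref{eq:interp}, $D(s,t)\ge-Ce(t)$ and
\[
D(t,s)+D(s,t)=\ip{\delta x}{\delta\xi}\le-\ip{\delta z}{\delta z'}+C(e(s)+e(t)).
\]
Using \eqref{eq:interp} at time $s$, we obtain for $u\in\Omega_R$
\[
F(u)\ge F(x(t))+\ip{\xi(s)}{u-x(t)}+\ip{\delta z}{\delta z'}-C_0(e(s)+e(t)).
\]
Average over $s\le t$ with weight $\kappa(t-s)$. The term $\ip{\delta z}{\delta z'}$ averages to $V'(t)$. The choice $u=x(t)$ shows that $V'\le C_0(e+\bar e)$. Set $b=(C_0+1)(e+\bar e)$ and $\eta=b-V'$. Then $\eta\ge\bar e$ and, almost everywhere,
\begin{equation}\label{eq:transport}
F(u)\ge F(x(t))+\ip{\bar\xi(t)}{u-x(t)}-\eta(t)\qquad(u\in\Omega_R).
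\end{equation}

\emph{Step 2: cocoercivity.} By \eqref{eq:transport}, $\ip{\delta x}{\delta\bar\xi}\ge-\eta(s)-\eta(t)$. By \eqref{eq:filter}, this means
\[
\ip{\delta p+h\delta p'}{\delta p'+L\delta p+L\delta q}\le\eta(s)+\eta(t).
\]
The matrix $\Sigma=\left[\begin{smallmatrix}I+hL&hL\\hL&I\end{smallmatrix}\right]$ has eigenvalues in $[1/2,2]$. The left side above equals
\[
\ip{\delta y}{\Sigma\delta y'}+h|\delta p'|^2+\ip{\delta p}{L\delta p}-h\ip{L\delta p}{\delta q'}+\ip{\delta q}{L\delta p-\delta q'} .
\]
We have $\ip{\delta p}{L\delta p}\ge2h|L\delta p|^2$ and $|L\delta p-\delta q'|\le C(\eta(s)+\eta(t))$. All the vectors involved are bounded, so
\[
\ip{\delta y}{\Sigma\delta y'}+h|\delta y'|^2\le C(\eta(s)+\eta(t)).
\]
Thus Lemma \ref{lem:lag} applies, with $\beta=h/2$, in the inner product given by $\Sigma$. For $K\ge1$, write
\[
I_K[\phi](t)=\frac1{K+t}+\int_0^t\frac{\phi(s)\,ds}{K+t-s}.
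\]
The lemma gives $|y'|^2\le C(\eta+I_1[\eta])$ on $[0,T]$, where small $t$ is covered by $|y'|\le C$. Since $y'=0$ for $t\le0$, \eqref{eq:V} and \eqref{eq:kappa} yield
\begin{equation}\label{eq:Vbound}
V\le C(\eta+I_1[\eta])\quad\text{almost everywhere on }[0,T].
\end{equation}

\emph{Step 3: removing $V'$ from $\eta$.} For $t\ge K$ and $0\le s\le t$,
\[
\frac1K\int_{\max\{s,t-K\}}^t\frac{d\tau}{1+\tau-s}\le\frac{3\log(1+2K)}{K+t-s},
\]
as one sees by treating $t-s\le2K$ and $t-s>2K$ separately. Average \eqref{eq:Vbound} over $[t-K,t]$ and use $V'\le b$. With $C_4$ independent of $K$, this gives
\[
V(t)\le2KI_K[b](t)+C_4\log(1+2K)\,I_K[\eta](t).
\]
Integration by parts, with $V\ge0$ and $V(0)=0$, gives $I_K[\eta](t)\le I_K[b](t)+\int_0^tV(s)(K+t-s)^{-2}ds$. For $t\le K$ we have $V\le2R^2\le4R^2KI_K[b]$. So on all of $[0,T]$, with $C(K)$ depending also on $K$,
\begin{equation}\label{eq:renew}
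V(t)\le C(K)I_K[b](t)+C_4\log(1+2K)\int_0^t\frac{V(s)\,ds}{(K+t-s)^2}.
\end{equation}
Partial fractions and the Cauchy--Schwarz inequality give
\[
\int_0^u\frac{ds}{(K+s)(K+u-s)^2}\le\frac2{K(K+u)} .
\]
By Fubini's theorem, $\int_0^tI_K[b](s)(K+t-s)^{-2}ds\le(2/K)I_K[b](t)$. Fix $K$ with $4C_4\log(1+2K)\le K$. By \eqref{eq:renew}, the finite number $\mu=\max_{[0,T]}V/I_K[b]$ satisfies $\mu\le C(K)+\mu/2$. Hence $V\le CI_1[b]$.

For $t\ge0$, $\bar e(t)=\exp(-t/h)+\int_0^t\kappa(t-s)e(s)\,ds$. So \eqref{eq:kappa} gives $I_1[b](T)\le CI_1[e](T)\le CB(r,k)$. Using \eqref{eq:kappa} once more,
\begin{equation}\label{eq:final}
V(T)+\bar V(T)+\bar b(T)\le CB(r,k).
\end{equation}

\emph{Step 4: the last iterate.} By \eqref{eq:filter}, $|\bar\xi+Lx+Lv|\le C|y'|$ and $|Lx|\le C(|y'|+\bar e)$. With \eqref{eq:transport} and \eqref{eq:V}, this gives $\Res(z(t))\le C(\eta(t)+\sqrt{V(t)})$ for almost every $t\le T$. Average with weight $\kappa(T-t)$ and use the Lipschitz continuity of $\Res$:
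\[
\Res(z^k)\le C\Big(\bar\eta(T)+\sqrt{\bar V(T)}+\sqrt{V(T)}\Big).
\]
Here $\bar\eta=\bar b-(V-\bar V)/h\le\bar b+\bar V/h$. By \eqref{eq:final}, $\Res(z^k)\le C(B(r,k)+\sqrt{B(r,k)})$. Since also $\Res\le C$, the theorem follows.
\pe

\subsection{Convergence of the whole sequence}

We now return to the remaining hypotheses of \cite[Theorem 2]{ZT}. They are
\begin{equation}\label{eq:cond}
\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty,\qquad\sum_k\alpha_k\e_k<\infty,
\end{equation}
together with the following assumption.
\begin{ass}\label{ass:bound}
The sequence $\{g^k\}$ is bounded.
\end{ass}

\begin{theorem}\label{thm:conv}
Suppose that either (a) Assumption \ref{ass:bound} and \eqref{eq:cond} hold, or (b) every $X_i$ is compact and the sequences $\alpha_k,\e_k$ are bounded. Then every run of \eqref{eq:alg} is bounded, and:
\begin{itemize}
\item[1)] $\err_k\le C\sqrt{B_k}$, and $\err_k\le CA_k$ if $m=1$, with $C$ independent of $k$;
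\item[2)] in case (a), $B_k\to0$ and $z^k$ converges to a saddle point, so all $x_i^k$ converge to the same optimal solution;
\item[3)] in case (b) with $m=1$, all $x_i^k$ converge to the same optimal solution provided that $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $\sum\alpha_k\e_k<\infty$.
\end{itemize}
In case (b), $C$ depends on the two sequences only through their upper bounds.
\end{theorem}
\pb In case (a), we argue as in \cite[Lemma 1]{ZT}. Let $D^k=(g^k+Lx^k+Lv^k,-Lx^k)$. For every saddle point, $\ip{z^k-z^*}{D^k}\ge\Phi(x^k,v^*)-f^*-N\e_k\ge-N\e_k$. Therefore
\begin{equation}\label{eq:fejer}
|z^{k+1}-z^*|^2\le|z^k-z^*|^2+2N\alpha_k\e_k+\alpha_k^2|D^k|^2 .
\end{equation}
Since $|D^k|^2\le C(1+|z^k-z^*|^2)$, the sequence $|z^k-z^*|$ converges for every saddle point $z^*$.

In case (b), $x^k$ is bounded, and so is $g^k$, as in \eqref{eq:gbound}. For $u\in\Omega$, the projection inequality gives
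\[
2\alpha_j\ip{g^j+Lx^j+Lv^j}{x^{j+1}-u}\le|x^j-u|^2-|x^{j+1}-u|^2-|x^{j+1}-x^j|^2 .
\]
Put $\pi_j=\ip{Lv^j}{x^j}$. Taking $u=x^j$ gives $\ip{Lv^j}{x^{j+1}-x^j}\le C\alpha_j$, so $\pi_{j+1}\le\pi_j+C\alpha_j$. If $t_k\ge1$, choose $r$ with $1\le t_k-t_r\le1+\sup_j\alpha_j$. For $r\le j\le k$ we have $|v^j-v^k|\le C$ and $\pi_j\ge\pi_k-C$. Summing the displayed inequality over $r\le j<k$ thus gives $\pi_k\le\ip{Lv^k}{u}+C$ for all $u\in\Omega$. The set $\Omega$ contains a ball of some radius $\rho_0>0$ about a consensus vector, so $\pi_k\le C-\rho_0|Lv^k|$. Hence
\[
|v^{k+1}|^2-|v^k|^2\le\alpha_k(C-2\rho_0|Lv^k|).
\]
The component of $v^k$ in $\ker L$ is constant, and $|v^{k+1}-v^k|\le C\alpha_k$. So $v^k$ is bounded.

In both cases, take $R>\sup_k|z^k|$ large enough for the run to be $(R,G)$-bounded. Item 1) follows from Theorems \ref{thm:scalar} and \ref{thm:vector}.

Under the hypotheses of 2) or 3), fix $T$ and, for large $k$, choose $r$ with $T\le t_k-t_r\le T+1$. Then $r\to\infty$ with $k$, and $\sum_{j=r}^{k-1}\alpha_j(\alpha_j+\e_j)\to0$. So $\limsup B_k\le1/(1+T)$ for every $T$, and $\Res(z^k)\to0$. At a cluster point $(\hat x,\hat v)$ we then have $L\hat x=0$, and $\hat x$ minimizes $\Phi(\cdot,\hat v)$ on $\Omega_R$. Since $|\hat x|<R$, it does so on $\Omega$ by convexity. Thus every cluster point is a saddle point. In case (a), the distance from $z^k$ to such a point converges, necessarily to zero. This proves 2).

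For 3), it suffices to show that the mean $\mu_k$ of the $x_i^k$ converges. Suppose it has cluster points $a<b$. Both are optimal. So $[a,b]\subset X_i$, and each $f_i$ is affine on $[a,b]$, with slopes $c_i$ summing to zero. For large $k$, whenever $\mu_k$ is in the middle third of $[a,b]$, every $x_i^k$ lies in $[a,b]$ at distance at least $(b-a)/4$ from its ends. Then $|g_i^k-c_i|\le4\e_k/(b-a)$ and the projections are inactive, so $|\mu_{k+1}-\mu_k|\le4\alpha_k\e_k/(b-a)$. These bounds are summable, and $\mu_{k+1}-\mu_k\to0$. Hence the middle third is crossed only finitely often, a contradiction.
\pe

\medskip
The normalized algorithm of \cite{ZT} is \eqref{eq:alg} with $\alpha_k$ replaced by $\tilde\alpha_k=\alpha_k/\max\{c,\max_i|D_i^k|\}$. Here $c>0$, and $D_i^k$ is the part of $D^k$ held by agent $i$. It inherits our conclusions.

\begin{corollary}
Under \eqref{eq:cond}, items 1) and 2) of Theorem \ref{thm:conv} hold for the normalized algorithm without Assumption \ref{ass:bound}.
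\end{corollary}
\pb We have $\tilde\alpha_k\le\alpha_k/c$ and $\tilde\alpha_k^2|D^k|^2\le N\alpha_k^2$. By \eqref{eq:fejer}, $|z^k-z^*|$ converges for every saddle point. Then \eqref{eq:gbound} gives $C\tilde\alpha_k\ge\alpha_k/(1+\e_k)\ge\alpha_k-\alpha_k\e_k$. So $1+t_k-t_r\le C(1+\sum_{j=r}^{k-1}\tilde\alpha_j)$ for all $r\le k$. Passing to the steps $\tilde\alpha_k$ therefore increases $A_k$ and $B_k$ by at most a constant factor, and the preceding proof applies.
\pe

\begin{corollary}\label{cor:rates}
Let $\alpha_k=k^{-a}$ and $\e_k=O(k^{-b})$, with $0<a<1$ and $b>0$. In either case of Theorem \ref{thm:conv},
\[
\err_k=\begin{cases}O\big(k^{a-1}+k^{-a}+k^{-b/2}\big)&\text{if }m=1,\\[2pt]
O\big(\sqrt{k^{a-1}+(k^{-a}+k^{-b})\log k}\,\big)&\text{for every }m.\end{cases}
\]
If instead the sets are compact, $\e_k\equiv\e\in(0,1/2]$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$, then $\limsup_k\err_k$ is at most $C\sqrt\e$ for $m=1$ and at most $C\sqrt{\e\log(1/\e)}$ for every $m$. Here $C$ is independent of $\e$.
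\end{corollary}
\pb If $\alpha_j\le1$ for $j\ge r$, comparison with an integral gives
\begin{equation}\label{eq:log}
\log(1+t_k-t_r)\le\sum_{j=r}^{k-1}\frac{\alpha_j}{1+t_k-t_{j+1}}\le2\log(1+t_k-t_r).
\end{equation}
For the first claim take $r=\lceil k/2\rceil$. For the second, take $r$ with $1/\e\le t_k-t_r\le1+1/\e$.
\pe

\begin{remark}
Theorem \ref{thm:conv}(a) implies all four conclusions of \cite[Theorem 2]{ZT}. For a fixed accuracy, \cite[Theorem 1]{ZT} bounds the lower limit of a Lagrangian gap, whereas Corollary \ref{cor:rates} controls every late iterate. For $m=1$, the best power law is $a=1/2$, $b\ge1$, which \eqref{eq:cond} excludes. On compact sets it gives $O(k^{-1/2})$ without knowledge of the horizon.
\end{remark}

\section{Examples}\label{sec:ex}

In place of a simulation, we test the bounds on examples that can be solved exactly. All have $N=2$ and $a_{12}=1$, and they may depend on $k$. We bound $|x_1^k-x_2^k|$ from below.

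The same lower bounds hold for the objective error. To see this, let $\nu$ be a unit vector parallel to $x_1^k-x_2^k$. Add $\ip{\nu}{\cdot}$ to $f_1$, subtract it from $f_2$, and shift $v$ by $(-\nu/2,\nu/2)$. The primal run and $f^*$ are unchanged. For one of the two signs of $\nu$, we get $|F(x^k)-f^*|\ge|x_1^k-x_2^k|$.

We shall use the following consequence of the triangle inequality. For $\pi,d\ge0$,
\begin{equation}\label{eq:hinge}
\pm\pi\text{ are }2\pi d\text{-subgradients of }\pi\max\{0,|\cdot|-d\}\text{ at every point of }[-d,d].
\end{equation}

\subsection{Scalar variables}
Let $X_1=X_2=[-2,2]$, $v^1=0$ and $\alpha_j,\e_j\le1$. Each of the three terms in $A_k$ is needed.

First, take $f_1=|\cdot-d|$ and $f_2=|\cdot+d|$ with $d=1/(4+4t_k)$, and start from $x^1=(d,-d)$. The exact subgradients $g_2^j=-g_1^j=2d+4dt_j$ keep $x^j$ fixed up to step $k$. So $|x_1^k-x_2^k|=1/(2+2t_k)$.

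Second, take $f_1=f_2=|\cdot|$. Stay at the origin until the last step, and then use $g^{k-1}=(-1,0)$. This gives $|x_1^k-x_2^k|=\alpha_{k-1}$.

Third, suppose $1/16\le t_k-t_r\le1/8$, and let $2\pi^2=\min_{r\le j<k}\e_j$. Take $f_1=f_2=\pi\max\{0,|\cdot|-\pi\}$. Stay at the origin until step $r$, and then use $g^j=(-\pi,\pi)$. Then $x=(s,-s)$ and $v=(w,-w)$, with increments $\alpha_j(\pi-2s-2w)$ for $s$ and $2\alpha_js$ for $w$. By induction, $0\le s\le\pi/8$, $0\le w\le\pi/32$, and each increment of $s$ lies in $[\alpha_j\pi/2,\alpha_j\pi]$. So the run is admissible by \eqref{eq:hinge}, and $|x_1^k-x_2^k|\ge\pi/16$.

Thus the scalar bounds of Corollary \ref{cor:rates} have the worst-case order.

\subsection{Vector variables}

The next construction borrows two devices: nearly parallel lines, as in lower bounds for splitting methods \cite{DY}, and a fresh coordinate for each step, as in \cite{Harvey}.

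\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $k$, all positive step sizes and all nonincreasing accuracies, there are a dimension $m$, a two-agent problem satisfying Assumptions \ref{ass:convex} and \ref{ass:graph}, and a run that is $(7,23)$-bounded up to step $k$, such that $|x_1^k-x_2^k|\ge c\sqrt{B_k}$.
\end{theorem}
\pb We first describe a family of problems. For $\sigma\in[0,1/4]$ and $\gamma=\sqrt{1-\sigma^2}$, a \emph{block} is a plane with the vectors
\[
u_1=(\gamma,\sigma),\quad n_1=(-\sigma,\gamma),\quad u_2=(\gamma,-\sigma),\quad n_2=(\sigma,\gamma).
\]
Let $\R^m$ be a product of blocks indexed by $b$. Given $M_b\ge0$ and a convex function $\Xi\ge0$ with $\Xi(0)=0$, set
\[
X_i=\{y\colon\ip{n_{i,b}}{y_b}\le0\ \forall b\},\qquad
f_i(y)=-\sum_bM_b\ip{n_{i,b}}{y_b}+\Xi\big((\ip{u_{i,b}}{y_b})_b\big).
\]
The point with all blocks equal to $(0,-1)$ is interior to both sets. Since $f_i\ge0=f_i(0)$ on $X_i$, the origin is a saddle point.

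Consider states with $x_i=su_i$ and $v_1=-v_2=(0,w)$ in each block. Let both agents use the same $\e_j$-subgradient $-(p_b)_b$ of $\Xi$ at $(s_b)_b$. If $M_b\ge3|(s_b,w_b)|$, the point to be projected has a nonnegative $n_{i,b}$-component, which the projection removes. So the form of the state is preserved, and each block evolves by
\begin{equation}\label{eq:block}
s^+=s-\alpha_j(2\sigma^2s+2\sigma w)+\alpha_jp,\qquad w^+=w+2\alpha_j\sigma s .
\end{equation}
Moreover, $|x_1-x_2|^2=4\sum_b\sigma_b^2s_b^2$. As \eqref{eq:block} does not involve $M_b$, we may set $M_b=3\max_{j\le k}|(s_b^j,w_b^j)|$. In each instance below, $\sum_b\max_j|(s_b^j,w_b^j)|^2\le16$ and $\Xi$ is $\sqrt5$-Lipschitz. Hence the run is $(7,23)$-bounded, also after the shift by $\nu$.

To solve \eqref{eq:block}, put $\vartheta=\arcsin(\sigma/2)$ and $Z=s+\mathrm{i}\exp(-\mathrm{i}\vartheta)w$. Then
\[
Z^+=\chi_jZ+\alpha_jp,\qquad\chi_j=1-\alpha_j\sigma^2+\mathrm{i}\alpha_j\sigma\sqrt{4-\sigma^2},\qquad
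s=\frac{\mathrm{Re}(\exp(\mathrm{i}\vartheta)Z)}{\cos\vartheta}.
\]
Also $|Z|^2=s^2+w^2+\sigma sw\ge\frac78|(s,w)|^2$. From $|\chi_j|^2=1-2\alpha_j\sigma^2+4\alpha_j^2\sigma^2$ we get
\begin{equation}\label{eq:chi}
\exp(-2\alpha_j\sigma^2)\le|\chi_j|\le\exp(\alpha_j^2/8).
\end{equation}

Let $r_0\ge1$ be the least index with $\sum_{j=r_0}^{k-1}\alpha_j^2\le1$. Put $T_0=t_k-t_{r_0}$ and $\tau_j=t_k-t_{j+1}$. By \eqref{eq:chi}, the response to an impulse $\alpha_jp=1$ at a step $j\ge r_0-1$ has norm at most $2$ up to step $k$. Its final $s$-component is
\[
\phi_j(\sigma)=\frac{\cos\Psi_j(\sigma)}{\cos\vartheta}\prod_{l=j+1}^{k-1}|\chi_l|,\qquad
\Psi_j=\vartheta+\sum_{l=j+1}^{k-1}\arctan\frac{\alpha_l\sigma\sqrt{4-\sigma^2}}{1-\alpha_l\sigma^2}.
\]
Here $\alpha_l\le1$. The argument of each arctangent is at most $8/15$, and its $\sigma$-derivative lies in $[1.9\alpha_l,2.5\alpha_l]$. So $(1+\tau_j)/2\le\Psi_j'\le3(1+\tau_j)$.

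Let $\Lambda\ge1$ satisfy $\Lambda\le1+\tau_j<2\Lambda$. Set $\sigma_\Lambda=1/(8\sqrt\Lambda)$ and $\sigma_\Lambda'=\sigma_\Lambda+1/(8\Lambda)$. The two corresponding phases differ by a number in $[1/16,3/4]$. Use $|\cos a|+|\cos b|\ge|\sin(a-b)|$ and \eqref{eq:chi} to get
\begin{equation}\label{eq:phase}
|\phi_j(\sigma_\Lambda)|+|\phi_j(\sigma_\Lambda')|\ge\exp(-1/4)\sin(1/16)=:2c_0 .
\end{equation}

We now build three instances. Let $\mathcal W$ be the largest of their values of $|x_1^k-x_2^k|^2$. The symbol $\gtrsim$ hides absolute constants.

\emph{Initial condition.} Use one block with $\sigma=1/(4\sqrt{1+t_k})$, $\Xi=0$ and $p=0$. Choose $Z^1$ so that $Z^k$ is real and positive and $\max_{j\le k}|Z^j|=1$. By \eqref{eq:chi}, $s^k=Z^k\ge\exp(-1/8)$. Thus $\mathcal W\gtrsim1/(1+t_k)$.

\emph{Step sizes.} For $\max\{1,r_0-1\}\le j<k$, let $\beta_j=\min\{1,\alpha_j\}$, so that $\sum\beta_j^2\le2$. Give each such $j$ two blocks. The first has coordinate $s_j$ and a parameter $\sigma\gtrsim(1+\tau_j)^{-1/2}$ with $|\phi_j(\sigma)|\ge c_0$, which exists by \eqref{eq:phase}. The second has coordinate $s_j^\circ$ and $\sigma=0$. Take $\Xi=\max\{0,\max_j(-s_j-2s_j^\circ)\}$ and start at the origin. At step $j$, apply $p=(\beta_j/\alpha_j)(1,2)$ to these two blocks and zero elsewhere.

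Until it is used, the $j$th affine piece of $\Xi$ vanishes. Afterwards it is negative, since $s_j^\circ=2\beta_j$ and $|s_j|\le2\beta_j$. So $\Xi=0$ along the run, and every $-p$ is an exact subgradient. Hence $\mathcal W\gtrsim\sum_j\beta_j^2/(1+\tau_j)$. If $r_0>1$, then $\sum\beta_j^2\ge1$ and all $\tau_j\le T_0$. Using the first instance when $r_0=1$, we conclude that
\begin{equation}\label{eq:low1}
\mathcal W\gtrsim\frac1{1+T_0}+\sum_{j=r_0}^{k-1}\frac{\alpha_j^2}{1+\tau_j}.
\end{equation}

\emph{Inexactness.} For $l\ge0$, let $J_l=\{j\colon r_0\le j<k,\ 2^l\le1+\tau_j<2^{l+1}\}$. Call $J_l$ full if $2^{l+1}\le1+T_0$. These steps are at most $1$. So $\sum_{J_l}\alpha_j\le2^{l+1}$, and $\sum_{J_l}\alpha_j\ge2^{l-1}$ if $l\ge1$ and $J_l$ is full. The numbers $\e^{(l)}=\min_{J_l}\e_j$ are nondecreasing in $l$. Let $n$ be the first $l\ge1$ for which $J_l$ is not full or $2^l\e^{(l)}\ge1$.

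For each full $J_l$ with $1\le l\le n$, put $d_l^2=\min\{1,2^l\e^{(l)}\}$ and $\pi_l=2^{-l-2}d_l$. Then $\sum d_l^2\le3$. By \eqref{eq:phase}, there is a block, with coordinate $s_l$ and parameter $\sigma\ge2^{-l/2}/8$, such that $\sum_{J_l}\alpha_j|\phi_j(\sigma)|\ge c_02^{l-1}$. Take $\Xi=\sum_l\pi_l\max\{0,|s_l|-d_l\}$ and start at the origin. At a step $j\in J_l$, apply $p=\pi_l\,\mathrm{sign}\,\phi_j(\sigma)$ to this block and zero elsewhere.

The state of the block has norm at most $2\pi_l2^{l+1}=d_l$, and $2\pi_ld_l\le\e^{(l)}$. So the run is admissible by \eqref{eq:hinge}. At the end, $s_l^k\ge c_0d_l/8$, and thus $\mathcal W\gtrsim\sum_l2^{-l}d_l^2$. If $J_n$ is full, then $d_n=1$. If not, then $2^{-n}<2/(1+T_0)$ and \eqref{eq:low1} applies. In both cases,
\begin{equation}\label{eq:low2}
\mathcal W\gtrsim2^{-n}+\sum_{1\le l<n}\e^{(l)} .
\end{equation}

If $n=1$, this gives $\mathcal W\gtrsim1=B(k,k)$. Otherwise let $r$ be the least index in $J_0\cup\dots\cup J_{n-2}$. Then $r-1\in J_{n-1}$, so $1+t_k-t_r\ge2^{n-1}$. For $l\le n-2$, monotonicity gives $\sum_{J_l}\alpha_j\e_j/(1+\tau_j)\le2\e^{(l+1)}$. By \eqref{eq:low1} and \eqref{eq:low2}, $\mathcal W\gtrsim B(r,k)\ge B_k$.
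\pe

\begin{remark}
Always $B_k\ge1/(1+t_k)$. If $\alpha_j+\e_j\ge\theta$ for all $j<k$, with $0<\theta\le1$, the left inequality in \eqref{eq:log}, which holds for all step sizes, gives $B_k\ge\theta\log(1/\theta)$. So the vector bounds of Corollary \ref{cor:rates} also have the worst-case order. For $\alpha_k=k^{-1/2}$ and $\e_k=1/k$, this order is $k^{-1/4}\sqrt{\log k}$, against $k^{-1/2}$ for scalars. The first instance shows that the exponent drops to $1/4$ already for $m=2$. These lower bounds concern the last iterate of \eqref{eq:alg} with fixed weights, and say nothing about other methods.
\end{remark}

\section{Conclusion}\label{sec:con}
We have obtained sharp last-iterate bounds for the distributed primal-dual $\e$-subgradient method, one for scalar variables and one uniform in the dimension. They show how the step sizes and the subgradient accuracy enter the error, and they imply convergence of the whole sequence without uniqueness of the solution. We have not determined the best dependence of the constants on the graph, or whether the logarithmic factors persist in a fixed dimension $m\ge2$.

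\end{document}
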